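# MAXIMUM LIKELIHOOD FOR SPATIAL PATTERNS: ANTICHAINS, EXACT RATES AND HÖRMANDER'S CONDITION

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be drawn from a density whose modal regions belong to a given σ-lattice, the upper sets of a jointly measurable quasi order. We show that the maximum likelihood estimate is strongly $L_1$-consistent if and only if the largest antichain in the sample has expected size $o(n)$. On a probability space where the estimate exists, and for any $Q>2$, its maximal squared Hellinger risk over densities bounded by $B>1$ has order $n^{-1/Q}$ if and only if the largest antichain in a uniform sample has expected size of order $n^{1-1/Q}$. No topological or entropy condition is assumed.

We apply this to densities known only to increase along given vector fields. For analytic fields on a connected open set, the estimate is consistent exactly when Hörmander's bracket condition holds at some point. For smooth fields that strictly increase a common function and have constant homogeneous dimension $Q>2$ on a compact region, the risk above has order $n^{-1/Q}$, which is minimax. Thus two monotonicity constraints can suffice in any dimension.

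*Key words and phrases.* Density estimation, isopleth, σ-lattice, antichain, bracketing, minimax rate, sub-Riemannian geometry.

## 1. Introduction

Suppose a density $f$, with distribution $F$, is to be mapped from a sample, and its modal regions $\{f\ge c\}$ are known to lie in a σ-lattice $\mathscr L$. The maximum likelihood estimate (mle) of Robertson (1967) and Sager (1982) uses this knowledge and nothing else. The statistician who chooses $\mathscr L$ needs to know whether the choice is restrictive enough for the mle to converge, and how fast it will do so.

Sager proved pointwise consistency when $\int f^2<\infty$ and $\mathscr L$ is an $F$-uniformity class. By Billingsley and Topsøe (1967), the latter means that the Euclidean $\delta$-neighborhoods of the boundaries of $\mathscr L$-sets have uniformly small probability. Polonik (1998) related the mle to excess mass and obtained rates under entropy conditions. For the coordinatewise order on $[0,1]^k$, $k\ge3$, Gao and Wellner (2007) bounded the squared Hellinger error by $O_P(n^{-1/(2k-2)})$. Han, Wang, Chatterjee and Samworth (2019) found the rate $n^{-1/k}$, up to logarithms, in the corresponding regression problem, using an antichain for the lower bound. Han (2021) extended such results to other estimators built from classes of sets of known entropy.

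These results assume a regularity condition or treat a particular order. Here we give conditions that are necessary as well as sufficient. Write $x\preceq y$ if every $\mathscr L$-set containing $x$ contains $y$, and put
$$L(x)=\{y:x\preceq y\},\qquad D(x)=\{y:y\preceq x\}.$$
Let $P$ be a probability measure.

**DEFINITION 1.** The *width* of a sample is the size of its largest antichain, or set of pairwise incomparable observations. Let $w(n)$ be the expected width of a sample of size $n$ from $P$, and let $W_n=w(n)/n$. A set $A$ is an *essential antichain* if $P(A)>0$ and $P\times P$-almost every pair of its points is incomparable.

**DEFINITION 2.** The *order boundary* of $L\in\mathscr L$ and its modulus are
$$\partial_\delta L=\{x\in L:P(L\cap D(x))<\delta\},\qquad b(\delta)=\sup_{L\in\mathscr L}P(\partial_\delta L).$$

Theorem 3.4 shows that, with $P=F$, the mle is consistent if and only if $W_n\to0$, or equivalently $b(\delta)\to0$. So Sager's condition becomes exact once the Euclidean boundary is replaced by the order boundary. The link in that theorem between antichains and the uniform law of large numbers is close to Talagrand's (1987) criterion, and Wright (1981) characterized that law for the coordinatewise order.

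The main result is Theorem 3.6. On a probability space, for $Q>2$, the maximal squared Hellinger risk over bounded densities, $W_n$ and $b(1/n)$ all have order $n^{-1/Q}$ as soon as one of them does. The key is that the width of a sample controls the bracketing entropy of a lattice with no logarithmic loss. The proof borrows the compression argument of Littlestone and Warmuth (1986), the counting argument of Kleitman and Winston (1982), and chaining with brackets as in Dudley (1982).

Section 4 treats densities monotone along vector fields. There the bracket condition of Hörmander (1967) governs consistency, and the rate depends on a dimension that can exceed that of the space. Monotone sets of this kind have been studied geometrically in Carnot groups (Bellettini and Le Donne, 2021), but we know of no earlier statistical treatment.

The lattice is fixed throughout, so Sager's estimated translations are not treated. We do not determine exact rates for $Q\le2$, and we claim minimaxity only in the setting of Section 4.

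## 2. The general framework

Let $(\Omega,\mathscr B,\mu)$ be σ-finite. Let $\preceq$ be a reflexive, transitive relation whose graph belongs to $\mathscr B\otimes\mathscr B$, and let $\mathscr L$ be the class of measurable upper sets. Every complete σ-lattice whose order is jointly measurable has this form. A function is *isotonic* if it is measurable and nondecreasing for $\preceq$. Let $X_1,X_2,\dots$ be independent with isotonic density $f$, and let $F_n$ be their empirical measure.

**(2.1) PROBLEM.** Maximize $\prod_{i\le n}g(X_i)$ over isotonic densities $g$.

The solution is essentially known (Robertson, 1967; Sager, 1982; Polonik, 1998). We derive the form needed here.

*Solution.* Almost surely $\mu(L(X_i))\le1/f(X_i)<\infty$. If some $\mu(L(X_i))=0$, the likelihood is unbounded and the mle does not exist. Otherwise put $g_v=\max_iv_i1_{L(X_i)}$ for $v\in(0,\infty)^n$. The function $n^{-1}\sum\log v_i-\int g_v\,d\mu$ is strictly concave and has compact upper level sets, so it has a unique maximizer $\hat v$. Let $\hat f_n=g_{\hat v}$.

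An isotonic $g\ge0$ with $g(X_i)=v_i$ satisfies $g\ge g_v$. Hence $\hat f_n$ maximizes $\int\log g\,dF_n-\int g\,d\mu$ over integrable isotonic $g\ge0$. Rescaling shows that $\hat f_n$ is a density, so it solves (2.1), uniquely up to null sets. □

Let $\hat F_n$ be the distribution with density $\hat f_n$. For $t>0$ put $U_t=\{f>t\}$ and $\hat U_t=\{\hat f_n>t\}$. The function $\hat f_n(1+s1_L)$ is isotonic for $s\ge0$ and $L\in\mathscr L$. Since $\hat f_n$ takes finitely many values, small negative $s$ is also allowed when $L=\hat U_t$. Differentiating at $s=0$ gives
$$F_n(L)\le\hat F_n(L),\qquad F_n(\hat U_t)=\hat F_n(\hat U_t).\tag{2.2}$$
Consequently
$$(F_n-t\mu)(L)\le\int(\hat f_n-t)_+\,d\mu=(F_n-t\mu)(\hat U_t),\qquad L\in\mathscr L.\tag{2.3}$$

## 3. Consistency and rate of the mle

We use the following terms.

| Term | Meaning |
|---|---|
| bracket | a pair $L^-\subset L^+$ of $\mathscr L$-sets; it *contains* $L$ if $L^-\subset L\subset L^+$ |
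| gap | the set $L^+\setminus L^-$ |
| $(\kappa,g)$-cover | at most $e^\kappa$ brackets, with gaps of $P$-measure at most $g$, which together contain every $\mathscr L$-set |
| $h^2(f_1,f_2)$ | $\int(\sqrt{f_1}-\sqrt{f_2})^2\,d\mu$ |
| $a_n\asymp a_n'$ | the ratio is bounded away from $0$ and $\infty$ for large $n$ |

The single bracket $(\emptyset,\Omega)$ is a $(0,1)$-cover. The letters $c,C$ denote positive constants that may change from line to line. The lemmas are proved in the Appendix, and the first three hold for any $P$.

**LEMMA 3.1.** $b(1/n)\le eW_n$.

**LEMMA 3.2.** *Let a $(\kappa,g)$-cover be given. Let $m\ge1$, $v\ge3w(m)$, $0<s\le1$ and*
$$\kappa'\ge\kappa+2v\log(e/s)+2smg.$$
*Then there is a $(\kappa',2\kappa'/m)$-cover, each of whose brackets is nested in one of the given brackets.*

**LEMMA 3.3.** *If a $(\kappa,g)$-cover exists and $m\le n$, then*
$$w(n)\le2w(m)+\kappa+mg\{2+\log(n/m)\}+4n\,b(1/m).$$

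**THEOREM 3.4.** *Let $f$ be an isotonic density and take $P=F$. The following are equivalent.*

(a) *Almost surely the mle exists for all $n$ and $\int|\hat f_n-f|\,d\mu\to0$.*

(b) *There is no essential antichain.*

(c) *$b(\delta)\to0$ as $\delta\to0$.*

(d) *$W_n\to0$.*

(e) *$\Delta_n=\sup_{L\in\mathscr L}|F_n(L)-F(L)|\to0$ almost surely.*

*When they hold, almost surely $\hat f_n(x)\to f(x)$ for all $x$ outside a fixed $F$-null set. If $A$ is an essential antichain, then almost surely either the mle fails to exist for all large $n$, or $\liminf\int|\hat f_n-f|\,d\mu\ge2F(A)$.*

**PROOF.** (b)⇒(c). Suppose $E_j=\partial_{\delta_j}L_j$ with $\delta_j\to0$ and $F(E_j)\ge c$. Let $K$ be the operator on $L_2(F)$ with kernel $1\{y\preceq x\}$. Then $\langle1_{E_j},K1_{E_j}\rangle\le\delta_j$. Along a subsequence, $1_{E_j}$ converges weakly to some $\varphi\ge0$ with $\int\varphi\,dF\ge c$. Since $K$ is compact, $\langle\varphi,K\varphi\rangle=0$. Thus $\{\varphi>0\}$ is an essential antichain.

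(c)⇒(d). Lemma 3.3 with the $(0,1)$-cover gives $\limsup W_n\le4b(1/m)$ for every $m$.

(d)⇒(e). Apply Lemma 3.2 to the $(0,1)$-cover with $v=3w(m)$ and $s=W_m$. This gives finite covers with arbitrarily small gaps, and the strong law gives (e).

(a)⇒(b) and (e)⇒(b). Let $A$ be an essential antichain, and put $V=\{y:F(A\cap D(y))>0\}\in\mathscr L$. Then $F(A\cap V)=0$. By Fubini's theorem, $F(L(x)\setminus V)=0$ for $F$-almost every $x\in A$. Hence the upper set
$$V_n=V\cup\bigcup\{L(X_i):i\le n,\ X_i\in A\}$$
almost surely has $F(V_n)=F(V)$, whereas $F_n(V_n)\ge F_n(V\cup A)\to F(V)+F(A)$. So (e) fails. By (2.2), $\int|\hat f_n-f|\,d\mu\ge2(F_n-F)(V_n)$ whenever the mle exists. This proves the last assertion, and (a) fails too.

(e)⇒(a). By (b), the set $\{x:F(L(x))=0\}$ is $F$-null, so the mle exists. By (2.3),
$$\int_{U_t\triangle\hat U_t}|f-t|\,d\mu=(F-t\mu)(U_t)-(F-t\mu)(\hat U_t)\le2\Delta_n.$$
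Integration over $0<t<T$ gives $\int(\hat f_n\wedge T-f\wedge T)^2d\mu\le4T\Delta_n$ for every $T$. So almost surely $\hat f_n\to f$ in $F$-measure, and
$$\int|\hat f_n-f|\,d\mu=2\int(1-\hat f_n/f)_+\,dF\to0.$$

For pointwise convergence, note that by (b) the sets
$$\{x\in U_t:F(U_t\cap D(x))=0\},\qquad\{x:f(x)<t,\ F(\{f<t\}\cap L(x))=0\}$$
are $F$-null. Let $x$ avoid them for all rational $t>0$, with $f(x)>0$. If $f(x)>t$, then $E=U_t\cap D(x)$ has $0<\mu(E)<\infty$, and
$$\hat f_n(x)\ge\hat F_n(E)/\mu(E)\to F(E)/\mu(E)>t.$$
If $f(x)<t$, the set $E=\{f<t\}\cap L(x)$ gives $\limsup\hat f_n(x)<t$ in the same way. □

*Rate of the mle.* For the rest of this section $\mu$ is a probability measure, $P=\mu$, and $\mu(L(x))>0$ for almost every $x$. The last condition ensures that the mle exists, and it is automatic if $W_n\to0$. Fix $B>1$ and put
$$R_n=\sup\{E_f\,h^2(\hat f_n,f):f\text{ an isotonic density},\ f\le B\}.$$
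For $0<\gamma<1/2$ let
$$\alpha=1-\gamma,\qquad M_n=\max_{m\le n}m^\gamma W_m\ge1.$$

For each $n$ there are successively nested covers $\mathscr C_j$, $2^j\le n$, such that
$$\mathscr C_j\text{ is a }(\kappa_j,\,2^{1-j}\kappa_j)\text{-cover},\qquad\kappa_j=200M_n2^{j\alpha}.\tag{3.1}$$
Indeed, start with $\mathscr C_0=\{(\emptyset,\Omega)\}$. Apply Lemma 3.2 to $\mathscr C_j$ with $m=2^{j+1}$, $v=3M_nm^\alpha$ and $s=1/200$. The value $\kappa'=\kappa_{j+1}$ is admissible because $200(1-2^{-\alpha})\ge6\log200+14$.

Now use (3.1) with $m$ in place of $n$, and insert the finest cover in Lemma 3.3. This gives
$$W_n\le C\,\frac mn\log\Big(\frac{en}m\Big)M_m\,m^{-\gamma}+4b(1/m),\qquad m\le n.\tag{3.2}$$

**LEMMA 3.5.** *Let $f\le B$ and $0<u\le2B$. Let $\xi_i$ be independent uniform variables on $(0,1)$, independent of the sample, and put*
$$F_n^u(E)=n^{-1}\#\{i\le n:X_i\in E,\ \xi_if(X_i)\le u\},\qquad F^u(E)=\int_E(f\wedge u)\,d\mu.$$
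*Then $\sup_{L\in\mathscr L}|F_n^u(L)-F^u(L)|$ is bounded by a random variable with mean at most $CM_nu^\alpha n^{-\gamma}$, where $C$ depends only on $B$ and $\gamma$.*

Note that $F_n^B=F_n$ and $F^B=F$.

**THEOREM 3.6.** *Let $\mu$ be a probability measure with $\mu(L(x))>0$ almost everywhere, let $P=\mu$, and let $B>1$ and $Q>2$. Consider the three sequences*
$$R_n,\qquad W_n,\qquad b(1/n).$$

(i) *If one of them is $O(n^{-1/Q})$, so are the other two.*

(ii) *If one of them is $\asymp n^{-1/Q}$, so are the other two.*

**PROOF.** The first three steps hold for every $\gamma\in(0,1/2)$, with constants depending only on $B$ and $\gamma$.

**STEP 1.** We show that
$$M_n\le C+C\max_{m\le n}m^\gamma b(1/m).\tag{3.3}$$
Let $K$ be a large constant. For $K\le r\le n$, apply (3.2) to $W_r$ with $m=\lceil r/K\rceil$. This gives
$$r^\gamma W_r\le CK^{\gamma-1}\log(eK)\,M_n+4K^\gamma m^\gamma b(1/m).$$
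Choose $K$ so that the coefficient of $M_n$ is at most $1/2$. Since $r^\gamma W_r\le K$ for $r<K$, maximizing over $r$ gives (3.3).

**STEP 2.** We show that
$$R_n\le CM_nn^{-\gamma}.\tag{3.4}$$
For $y,z\ge0$,
$$(\sqrt y-\sqrt z)^2\le2\int_{y\wedge z}^{y\vee z}|(y\wedge2t)-t|\,\frac{dt}t.$$
If $z\ge y$, this holds because the left side equals $\int_y^z(1-\sqrt{y/t})\,dt$. If $z<y$, the integrand is at least $(y-t)/y$, so the right side is at least $(y-z)^2/y$. Hence
$$h^2(\hat f_n,f)\le2\int_0^\infty\psi(t)\,\frac{dt}t,\qquad\psi(t)=\int_{U_t\triangle\hat U_t}|(f\wedge2t)-t|\,d\mu.$$

Let $t\le B$ and $u=2t$. The measure $F_n-F_n^u$ is nonnegative and concentrated on $U_t$. So (2.3) implies $(F_n^u-t\mu)(U_t)\le(F_n^u-t\mu)(\hat U_t)$, and
$$\psi(t)=(F^u-t\mu)(U_t)-(F^u-t\mu)(\hat U_t)\le2\sup_L|F_n^u(L)-F^u(L)|.$$
By Lemma 3.5, $E\int_0^B\psi(t)\,dt/t\le CM_nn^{-\gamma}$.

For $t>B$ we have $\psi(t)\le t\mu(\hat U_t)$. By (2.3),
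$$\int_B^\infty\psi(t)\,\frac{dt}t\le\int(\hat f_n-B)_+\,d\mu\le(F_n-F)(\hat U_B).$$
Lemma 3.5 with $u=B$ completes the proof of (3.4).

**STEP 3.** We show that for $n\ge4$ and every integer $\ell\ge1$,
$$b(1/n)\le C\{\ell R_n+M_{\ell n}(\ell n)^{-\gamma}\},\qquad b(1/n)\le CR_n^{1/2}.\tag{3.5}$$
Fix $V\in\mathscr L$ and put $\eta=(B\wedge2)-1$. Sample from $f=a(1+\eta1_V)$, where $a\in[1/2,1]$ is the normalizing constant. Let $t=a(1+\eta/2)$ and $\hat U=\hat U_t$. On $\hat U\triangle V$ the square roots of $\hat f_n$ and $f$ differ by at least $c$, so
$$E\mu(\hat U\triangle V)\le CR_n.\tag{3.6}$$

Let $H=\bigcup\{L(X_i):X_i\in V\}\subset V$. A point of $\partial_{1/n}V$ lies outside $H$ with probability at least $(1-2/n)^n\ge1/16$. Applying (2.3) to $L=\hat U\cap H$ gives
$$t\mu(\hat U\setminus H)\le F_n(\hat U\setminus H)=F_n(\hat U\setminus V).$$
Since $t\ge1/2$, it follows that
$$\tfrac1{16}\mu(\partial_{1/n}V)\le E\mu(V\setminus H)\le CR_n+2EF_n(\hat U\setminus V).\tag{3.7}$$

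The set $\hat U\setminus V$ has small measure, but it depends on the data and might hold many observations. To control this, take $\ell$ independent samples of size $n$, with corresponding sets $\hat U^{(1)},\dots,\hat U^{(\ell)}$. The union $U=V\cup\hat U^{(1)}\cup\dots\cup\hat U^{(\ell)}$ belongs to $\mathscr L$. If $F_{\ell n}$ is the pooled empirical measure, then
$$EF_n(\hat U\setminus V)\le EF_{\ell n}(U\setminus V)=EF(U\setminus V)+E(F_{\ell n}-F)(U).$$
The first term on the right is at most $C\ell R_n$ by (3.6). The second is at most $CM_{\ell n}(\ell n)^{-\gamma}$ by Lemma 3.5. When $\ell=1$, (2.2) also bounds the second by $E(\hat F_n-F)(U)\le R_n^{1/2}$. Together with (3.7) and $R_n\le2$, these bounds give (3.5).

**STEP 4.** We prove (i). Take $\gamma=1/Q$. By Lemma 3.1 and (3.3), $W_n=O(n^{-\gamma})$ if and only if $b(1/n)=O(n^{-\gamma})$. By (3.4), either implies $R_n=O(n^{-\gamma})$.

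Conversely, let $R_n=O(n^{-\gamma})$. The second part of (3.5) gives $b(1/n)=O(n^{-\gamma/2})$. The equivalence just proved, applied with $\gamma/2$, gives $W_n=O(n^{-\gamma/2})$. So $M_n=O(n^{\gamma/2})$. Next, (3.3) and the first part of (3.5) give
$$M_n\le C_1\ell+C_1\ell^{-\gamma}M_{\ell n},$$
with $C_1$ free of $n$ and $\ell$. Fix $\ell$ with $C_1\ell^{-\gamma/2}\le1/2$. Iterating $j$ times gives $M_n\le2C_1\ell+C2^{-j}n^{\gamma/2}$. Letting $j\to\infty$ shows that $M_n$ is bounded.

**STEP 5.** We prove (ii). By (i), all three sequences are $O(n^{-\gamma})$ and $M_n$ is bounded. It remains to pass a lower bound from each sequence to the next.

If $W_n\ge cn^{-\gamma}$, then (3.2) with $n=Km$ and $K$ a large constant gives $b(1/m)\ge c'm^{-\gamma}$.

If $b(1/n)\ge cn^{-\gamma}$, then (3.5) with $\ell$ a large constant gives $R_n\ge c'n^{-\gamma}$.

If $R_n\ge cn^{-\gamma}$, apply (3.4) with some $\gamma'\in(\gamma,1/2)$. For $0<\varepsilon<1$,
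$$cn^{-\gamma}\le C\max_{m\le n}(m/n)^{\gamma'}W_m\le C\varepsilon^{\gamma'-\gamma}n^{-\gamma}+CW_n/\varepsilon.$$
Here we split the maximum at $m=\varepsilon n$ and used $w(m)\le w(n)$. A small fixed $\varepsilon$ gives $W_n\ge c'n^{-\gamma}$. □

## 4. Densities monotone along vector fields

Let $Z_1,\dots,Z_p$ be smooth vector fields on an open set $O\subset\mathbb R^k$. Write $x\preceq y$ if $y$ can be reached from $x$ within $O$ by following finitely many of their integral curves forward in time. The graph of this relation is σ-compact, hence Borel. A Borel function on $O$ is isotonic exactly when it is nondecreasing along each field. We write $|E|$ for Lebesgue measure.

Give $Z_i$ length 1, the commutator $[Z_i,Z_j]$ length 2, and so on. The *homogeneous dimension* $Q(x)$ is the least total length of $k$ iterated commutators that span $\mathbb R^k$ at $x$, with $Q(x)=\infty$ if there are none. Hörmander's condition at $x$ is $Q(x)<\infty$. The function $Q(x)$ is upper semicontinuous and at least $k$.

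Let $N=pk$. For $t\in[0,\infty)^N$, let $T_tx$ be the point reached from $x$ by following $-Z_1,\dots,-Z_p$ in turn, $k$ times over, for the times $t_1,\dots,t_N$. Thus $T_tx\in D(x)$. Near a compact set, and uniformly in $t\in[0,1]^N$, the maps $T_{\varepsilon t}$ and their inverses move points by $O(\varepsilon)$ and have Jacobian $1+O(\varepsilon)$.

**LEMMA 4.1.** *Let $K\subset O$ be compact, with $Q(x)\le Q<\infty$ on $K$. Let $t$ be uniform on $[0,1]^N$. There is $c_0>0$ such that, for $x\in K$, $0<\varepsilon\le c_0$ and Borel $E$,*
$$\Pr(T_{\varepsilon t}x\in E)\ge1-c_0\quad\text{implies}\quad|E|\ge c_0\varepsilon^Q.$$

**THEOREM 4.2.** *Let $f$ be an isotonic Lebesgue density on $O$.*

(i) *If Hörmander's condition holds $F$-almost everywhere, the mle is strongly consistent, both in $L_1$ and at $F$-almost every point.*

(ii) *Let $O$ be connected and the fields real analytic. If Hörmander's condition holds at one point, the conclusion of* (i) *holds. Otherwise the mle almost surely does not exist for any $n$.*

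**PROOF.** (i) Suppose $A$ is an essential antichain. By inner regularity we may take $A$ compact and contained in $\{x:f(x)>0,\ Q(x)<\infty\}$. Then $Q(x)$ is bounded on $A$.

The set $T_{\varepsilon t}^{-1}A$ has measure $|A|+O(\varepsilon)$. It lies in the $C\varepsilon$-neighborhood of $A$, whose measure tends to $|A|$. Hence $\int_A\Pr(T_{\varepsilon t}x\notin A)\,dx\to0$. By Lemma 4.1, $|A\cap D(x)|>0$ for all $x$ in a subset of $A$ of positive measure. This is a contradiction, and Theorem 3.4 applies.

(ii) The set $\{Q(x)=\infty\}$ is the common zero set of a family of analytic determinants, so it is either null or all of $O$. In the first case (i) applies. In the second we use Nagano's (1966) theorem: each orbit of a family of analytic fields is an immersed submanifold whose tangent spaces are spanned by the fields and their commutators. Every $L(x)$ then lies in a submanifold of dimension less than $k$, and so is null. □

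**THEOREM 4.3.** *Let $\Omega\subset O$ be compact with nonempty interior. Give it the order inherited from $O$ and normalized Lebesgue measure $\mu$. Let $B>1$ and suppose that $2<Q=\max_\Omega Q(x)<\infty$.*

(i) *$R_n=O(n^{-1/Q})$.*

(ii) *Suppose also that $Q(x)=Q$ on some ball in $\Omega$, and that a smooth function $\tau$ satisfies $Z_i\tau>0$ on $O$ for every $i$. Then*
$$R_n\asymp\inf_{\tilde f_n}\sup_fE_f\,h^2(\tilde f_n,f)\asymp W_n\asymp n^{-1/Q},$$
*where the infimum is over all estimators and the supremum is over isotonic densities $f\le B$.*

**PROOF.** (i) First let $\Omega$ be a finite union of closed cubes, and let $V\in\mathscr L$. For $t\in[0,1]^N$ put $V'=T_{\varepsilon t}^{-1}V$. Then $V'\cap\Omega\subset V$, $|V'|\ge|V|-C\varepsilon$ and $|V'\setminus\Omega|\le C\varepsilon$. Hence $|V\setminus V'|\le C\varepsilon$. Averaging over $t$ gives
$$\int_V\Pr(T_{\varepsilon t}x\notin V)\,dx\le C\varepsilon.$$
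By Markov's inequality and Lemma 4.1, $|V\cap D(x)|\ge c_0\varepsilon^Q$ for all $x\in V$ outside a set of measure $C\varepsilon/c_0$. The constants do not depend on $V$, so $b(\delta)=O(\delta^{1/Q})$. By (3.3), $W_n=O(n^{-1/Q})$.

A general $\Omega$ lies in a finite union $\Omega'\subset O$ of closed cubes on which $Q(x)\le Q$. A uniform sample of size $Cn$ from $\Omega'$ has at least $n$ points in $\Omega$ with probability at least $1/2$. So $W_n=O(n^{-1/Q})$ for $\Omega$ as well. The mle therefore exists, and Theorem 3.6 gives (i).

(ii) By (i) and Theorem 3.6, it suffices to bound the minimax risk from below. Let $\rho(x,y)$ be the infimum of the times needed to join $x$ to $y$ with velocity $\sum a_iZ_i$, where $|a_i|\le1$. Let $S(x,\varepsilon)$ be the open $\rho$-ball. Choose a closed Euclidean ball $K$ in the interior of $\Omega$ on which $Q(x)=Q$. By (A.2) of the Appendix, $|S(x,\varepsilon)|\asymp\varepsilon^Q$ uniformly on $K$ as $\varepsilon\to0$. We may assume that $\tau$ vanishes at the center of $K$.

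The function $\tau$ increases along every forward path, at a speed bounded below near $\Omega$. Therefore
$$\rho(x,y)\le C\{\tau(y)-\tau(x)\}\quad\text{if }x\in\Omega,\ x\preceq y,\ \tau(y)-\tau(x)\le c.\tag{4.1}$$

The slab $\{x\in K:|\tau(x)|\le\varepsilon\}$ has measure at least $c\varepsilon$. Choose in it a maximal set $x_1,\dots,x_r$ with mutual $\rho$-distances at least $C_2\varepsilon$, where $C_2$ is a large constant. The balls $S(x_j,C_2\varepsilon)$ cover the slab, so $r\ge c\varepsilon^{1-Q}$.

On $S_j=S(x_j,\varepsilon)$ we have $|\tau|\le C\varepsilon$. For $C_2$ large, (4.1) shows that no point of $S_i$ is comparable with a point of $S_j$ when $i\ne j$. Let $E_j$ consist of the points of $\Omega$ that lie above some point of $S_j$ and below some point of $S_j$. These sets are relatively open and disjoint. By (4.1), $S_j\subset E_j\subset S(x_j,C\varepsilon)$, so $\mu(E_j)\asymp\varepsilon^Q$. Also $|\tau|\le C\varepsilon$ on each $E_j$, so $\sum_j\mu(E_j)=O(\varepsilon)$.

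Let $H$ consist of the points of $\Omega$ that lie above some point of $\bigcup S_j$ and below none. A point of $\Omega$ above a point of $E_j$ belongs to $E_j\cup H$. So for every $\omega\in\{0,1\}^r$,
$$L_\omega=H\cup\bigcup_{\omega_j=1}E_j\in\mathscr L.$$
Put $f_\omega=a_\omega(1+\eta1_{L_\omega})$, where $\eta=(B\wedge2)-1$ and $a_\omega$ normalizes. Then $a_\omega=a_0+O(\varepsilon)$ uniformly in $\omega$.

We finish with Assouad's argument. If $\omega$ and $\omega'$ differ in one coordinate, then $\int|f_\omega-f_{\omega'}|\,d\mu\le C\varepsilon^Q$. Take $\varepsilon=c_1n^{-1/Q}$ with $c_1$ small, so that the corresponding laws of the sample are within $1/2$ in total variation.

Given an estimator, set $\tilde\omega_j=1$ if it exceeds $a_0(1+\eta/2)$ on at least half of $E_j$, and $\tilde\omega_j=0$ otherwise. For uniformly distributed $\omega$, each $\tilde\omega_j$ is wrong with probability at least $1/4$. Each error contributes at least $c\varepsilon^Q$ to $h^2$. The maximal risk is therefore at least $cr\varepsilon^Q\ge c'n^{-1/Q}$. □

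## 5. Examples

**EXAMPLE 5.1.** *A pollutant in a turning wind.* Suppose a concentration in $\mathbb R^3$ decreases with the height $z$ and decreases downwind, and that the wind at height $z$ has known smooth bearing $\theta(z)\in(-\pi/2,\pi/2)$. The fields are
$$Z_1=-\partial_z,\qquad Z_2=-\cos\theta(z)\,\partial_x-\sin\theta(z)\,\partial_y.$$
If $\theta$ is constant, each $L(\cdot)$ lies in a plane and there is no mle. If $\theta'$ never vanishes, then $Z_1,Z_2,[Z_1,Z_2]$ span $\mathbb R^3$, so $Q=1+1+2=4$. Theorem 4.3 applies with $\tau=-x-z$. The mle of this three-dimensional pattern has maximal risk of order $n^{-1/4}$, and no estimator has a better order.

**EXAMPLE 5.2.** *Two constraints in any dimension.* For $k\ge3$ take $Z_1=\partial_1$ and $Z_2=\sum_{j=2}^kx_1^{j-2}\partial_j$. Up to constant factors, the nonzero commutators are the $x_1$-derivatives of $Z_2$. Together with $Z_1$ and $Z_2$ they form a basis at every point. The mle is consistent for every isotonic density, and Theorem 4.3 applies with $\tau=x_1+x_2$ and $Q=1+k(k-1)/2$.

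**EXAMPLE 5.3.** *The coordinatewise order.* The fields $Z_i=\partial_i$ on $[0,1]^k$ give the $k$-dimensional form of Sager's Example 4.3, with $Q=k$. So $R_n\asymp n^{-1/k}$ for $k\ge3$. The order $n^{1-1/k}$ of the width is known in this case (Brightwell, 1992).

**EXAMPLE 5.4.** *Hölder isopleths.* On $[0,1]\times[0,1]^{k-1}$, $k\ge2$, let $(s,y)\preceq(s',y')$ mean $s'-s\ge\|y'-y\|^\beta$, where $0<\beta<1$. Put $Q=1+(k-1)/\beta$. The points lying between $(s-u,y)$ and $(s,y)$ in this order have volume at least $cu^Q$. So $\partial_\delta L$ meets each vertical line in a set of length $O(\delta^{1/Q})$, and $L=\{s\ge1/2\}$ attains this order. Theorem 3.6 gives $R_n\asymp n^{-1/Q}$. Every real $Q>2$ thus occurs already in the plane.

**EXAMPLE 5.5.** *Nested isopleths.* If $\mathscr L$ is linearly ordered by inclusion, as for concentric ellipses, then $W_n=1/n$ and the mle is consistent. This includes $\mathscr L=\{\emptyset,\Gamma,[0,1]\}$ with $\Gamma$ a Cantor set of positive measure, which is not an $F$-uniformity class for uniform $F$. Linear orders also show that Theorem 3.6 needs some restriction on $Q$: for monotone densities on $[0,1]$, no estimator has maximal risk of smaller order than $n^{-2/3}$ (Birgé, 1987).

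## APPENDIX

We twice use the elementary bound
$$\sum_{0\le a\le v}y^a/a!\le s^{-v}e^{sy},\qquad y\ge0,\ 0<s\le1.\tag{A.1}$$

**PROOF OF LEMMA 3.1.** Fix $L\in\mathscr L$. The observations $X_i\in\partial_{1/n}L$ for which $L\cap D(X_i)$ holds no other observation form an antichain. Its expected size is at least $nP(\partial_{1/n}L)(1-1/n)^{n-1}\ge nP(\partial_{1/n}L)/e$. □

**PROOF OF LEMMA 3.2.** If $m\le4v$, then $2\kappa'/m\ge1$ and the given cover will do. Otherwise draw $X_1,\dots,X_m$ from $P$.

A *candidate* consists of a given bracket $(L^-,L^+)$, with gap $G$, and two disjoint index sets $I,J$, each of size at most $v$, whose observations all lie in $G$. It determines the upper sets
$$U^-=L^-\cup\bigcup_{i\in I}L(X_i),\qquad U^+=L^+\setminus\bigcup_{j\in J}D(X_j).$$
By (A.1) and $v\ge3$, the expected number of candidates is at most
$$e^\kappa s^{-2v}e^{2smg}\le e^{\kappa'-2v}\le e^{\kappa'}/4.$$

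Call a candidate *bad* if $U^+\setminus U^-$ has measure greater than $2\kappa'/m$ and holds no observation. Given the observations indexed by $I\cup J$, at least $m/2$ independent ones remain. So a candidate is bad with conditional probability at most $e^{-\kappa'}$, and the expected number of bad candidates is at most $1/4$.

By Markov's inequality, with probability at least $1-\frac13-\frac14-\frac14>0$ the width is at most $v$, there are at most $e^{\kappa'}$ candidates, and none is bad. Fix such a sample.

Given $L\in\mathscr L$, choose a given bracket containing it. Let $I$ index the minimal observations in $G\cap L$ and $J$ the maximal observations in $G\setminus L$, keeping one from each class of equivalent points. Both are antichains, so they define a candidate. Then
$$L^-\subset U^-\subset L\subset U^+\subset L^+,$$
and $U^+\setminus U^-$ holds no observation. Its measure is therefore at most $2\kappa'/m$. The brackets so obtained form the required cover. □

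**PROOF OF LEMMA 3.3.** Call $x$ *heavy* if its equivalence class $L(x)\cap D(x)$ has measure at least $1/m$. A sample of size $m$ meets such a class with probability greater than $1/2$. So no antichain has more than $2w(m)$ heavy points.

Let $I$ index a largest antichain among those of $X_1,\dots,X_n$ that are not heavy. Choose a bracket $(L^-,L^+)$ containing $\bigcup_{i\in I}L(X_i)$, and let $G$ be its gap. If $i\in I$ and $X_i\in L^-$, then $L^-\cap D(X_i)$ lies in the class of $X_i$, so $X_i\in\partial_{1/m}L^-$. The other points of the antichain lie in $G$.

Start with $V=L^+$ and $J=\emptyset$. While some $i\in I\setminus J$ has $X_i\in G$ and $P(V\cap D(X_i))\ge1/m$, add $i$ to $J$ and remove $D(X_i)$ from $V$. The pieces removed are disjoint subsets of $G$, so the process stops with $\#J\le mg$. At that point
$$V=L^+\setminus\bigcup_{j\in J}D(X_j)\in\mathscr L.$$
By incomparability, no $X_i$ with $i\in I\setminus J$ has been removed. Hence each of them lies in $\partial_{1/m}L^-\cup\partial_{1/m}V$.

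This last set has measure at most $2b(1/m)$. It depends only on the bracket and on the observations indexed by $J$. Summing over all brackets and all possible $J$, and using the binomial moment generating function for the remaining observations, we get
$$Ee^{\#I}\le e^\kappa\sum_{a\le mg}\frac{(eng)^a}{a!}\,\exp\{2(e-1)n\,b(1/m)\}.$$
Apply (A.1) with $s=m/(en)$, then Jensen's inequality, and add $2w(m)$ for the heavy points. □

**PROOF OF LEMMA 3.5.** If $nu<1$, use the bound $F_n^u(\Omega)+F^u(\Omega)$, whose mean is at most $2u\le2u^\alpha n^{-\gamma}$.

Otherwise choose $J$ with $2^J\le n(u\wedge1)<2^{J+1}$, so that $2^J\le nu\le4B2^J$. Assign to each bracket in (3.1) a parent in the preceding cover. Given $L$, take a bracket of $\mathscr C_J$ containing it, with gap $G$, and let $(L_j^-,L_j^+)$, $0\le j\le J$, be its line of descent. With $\nu=F_n^u-F^u$,
$$|\nu(L)|\le\sum_{j=1}^J|\nu(L_j^-\setminus L_{j-1}^-)|+|\nu(G)|+F^u(G).$$

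The $j$th term of the sum ranges over at most $e^{\kappa_j}$ sets, each of $F^u$-measure at most $4u\kappa_j2^{-j}$. By Bernstein's inequality and $2^j\le nu$, its maximum has mean at most
$$C\{\kappa_j(u2^{-j}/n)^{1/2}+\kappa_j/n\}\le C'\kappa_j(u2^{-j}/n)^{1/2}.$$
The same bound with $j=J$ holds for $|\nu(G)|$. Since $\alpha>1/2$, these bounds grow geometrically in $j$, and their sum is at most $C\kappa_J/n$. Also $F^u(G)\le C\kappa_J/n$. Finally, $\kappa_J\le200M_n(nu)^\alpha$. □

**PROOF OF LEMMA 4.1.** We use two published results.

The first is the scaling theorem of Nagel, Stein and Wainger (1985); see also Section 7 of Stovall and Street (2018). Let $Y_j$ run over the fields and their commutators up to a fixed length, with lengths $d_j$, and suppose they span $\mathbb R^k$ near a compact set $K$. Let $\Lambda(x,\varepsilon)$ be the largest absolute determinant of $k$ of the vectors $\varepsilon^{d_j}Y_j(x)$. Then, uniformly for $x\in K$ and small $\varepsilon$, the balls $S(x,\varepsilon)$ are open and
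$$|S(x,\varepsilon)|\asymp\Lambda(x,\varepsilon).\tag{A.2}$$
Moreover, there is a diffeomorphism $\Psi_{x,\varepsilon}$ from the unit ball onto a neighborhood of $x$, with $\Psi_{x,\varepsilon}(0)=x$ and Jacobian $\asymp\Lambda(x,\varepsilon)$. The pullbacks of the $\varepsilon^{d_j}Y_j$ under it are uniformly bounded in every $C^r$ norm, and their largest absolute determinant is uniformly bounded below.

We take the fixed length to be $Q$. By compactness, $\Lambda\ge c\varepsilon^Q$ if $Q(x)\le Q$ on $K$, and $\Lambda\asymp\varepsilon^Q$ if $Q(x)=Q$ on $K$.

The second result is Krener's (1974) construction. If smooth fields satisfy Hörmander's condition at $0$, there are $k$ of them, repetitions allowed, and arbitrarily small positive times, such that the endpoint of their successive flows from $0$ has rank $k$ there as a function of the $k$ times.

Suppose the lemma fails. Then there are $x_r\in K$, $\varepsilon_r\to0$ and Borel sets $E_r$ with
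$$\Pr(T_{\varepsilon_rt}x_r\in E_r)\to1,\qquad|E_r|/\varepsilon_r^Q\to0.$$
Write $\Psi_r=\Psi_{x_r,\varepsilon_r}$. Then $|\Psi_r^{-1}E_r|\to0$. Along a subsequence, the pullbacks of the $-\varepsilon_rZ_i$ converge locally, with all derivatives, to fields satisfying Hörmander's condition. Hence, for $t$ near the origin, the maps $\varphi_r(t)=\Psi_r^{-1}T_{\varepsilon_rt}x_r$ converge in $C^1$ to the corresponding endpoint map $\varphi$ of the limiting fields.

Any sequence of $k$ fields is obtained from our sequence of $N$ fields by setting some times to zero. By Krener's construction and continuity, $\varphi$ has rank $k$ at some small $t^0\in(0,1)^N$. Complete $\varphi$ to a local diffeomorphism by appending $N-k$ of the coordinates of $t$. On a small fixed cube $\Gamma$ about $t^0$, the same completion of $\varphi_r$ is injective, with Jacobian bounded away from zero, for all large $r$. Therefore
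$$\Pr(t\in\Gamma,\ T_{\varepsilon_rt}x_r\in E_r)\le C|\Psi_r^{-1}E_r|\to0.$$
Since $\Pr(t\in\Gamma)>0$, this is a contradiction. □

*Existence without consistency.* Let $\Omega=[0,2]$ with Lebesgue measure. Make the points of $[1,2]$ equivalent, and place below them the points of $A=[0,1)$, mutually incomparable. Let $f=1/2$. The mle exists for every sample and equals $1_{[1,2]}$ almost everywhere. Its $L_1$ error is always $1=2F(A)$, so the last bound of Theorem 3.4 is attained.
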